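# The Cost of Specialization in Serial Data Allocation: Sharp Lower Bounds for Two Memoryless Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In serial data allocation, a model keeps the observations which it predicts well, is retrained on them, and passes the rest on. Petridis and Kehagias gave conditions under which the model almost surely specializes to one source of a switching system, and linked them to PAC learnability. We study the limits of these results for two noise-free sources $y=\pm s(u)$, with i.i.d. inputs, i.i.d. switching with probabilities $\pi_1\ne\pi_2$, and memoryless models.

Our first bound holds for every training rule and almost every member of a $D$-dimensional family of systems. A model which specializes to source 1, and has missed a fraction $\delta$ of its data, must have accepted at least $(D-o(1))\ln(1/\delta)/(r-1-\ln r)$ data of source 2, where $r=\pi_1/\pi_2$. The constant is attained for relays, where $D=1$.

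We then consider models of bounded VC dimension which misfit at most $m(t)$ of their own data. If $m$ is bounded, specialization has probability zero for all but countably many $s$. This covers least squares networks with a tanh output unit. For nonatomic inputs and any nontrivial family of finite VC dimension, almost sure specialization is attainable if and only if $\sum m(t)/t^2=\infty$.

## 1 Introduction

The output of a switching system is given by

$$y(t)=f_{z(t)}(y(t-1),\ldots,y(t-M),u(t),\ldots,u(t-N)),\tag{1}$$

where $u(t)$ is the input and the hidden variable $z(t)$ selects one of finitely many *sources*. To identify the system from unlabeled data, one must decide which data belong together. In the serial scheme of Petridis and Kehagias [1], each datum goes to the first model which predicts it within a tolerance $\varepsilon$, and each model is retrained on what it has received.

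For two sources, [1] shows that the proportion of misallocated data tends to zero almost surely; see also [2, 3]. The hypotheses, called A1 and A2 there, say that a large surplus of data from one source makes a model accept that source and reject the other. They are then related to PAC learnability, and their relation to model capacity is left for future research.

Two questions arise. How small can the misallocation be made? And does PAC learnability, in its usual sense, ensure specialization? We answer both for memoryless systems in which the two possible outputs are known, so that allocation is the only difficulty. The two kinds of misallocation obey a trade-off which no training rule can avoid. PAC learnability is not sufficient, and what matters in addition is how many of its own data a model may disregard.

The closest result known to us is that of Wu and Santhanam [4]: a binary class can be learned online from i.i.d. inputs, with finitely many errors almost surely, exactly when it is effectively countable. Their learner sees every datum and must always predict. Ours sees only the data which confirm its predictions, and may abstain. Theorem 1(i) is the counterpart of their necessity statement, and Theorem 1(ii) gives the rate and its constant. Other kinds of one-sided feedback are studied in [5, 6]. Obstacles to learning from one's own outputs appear in [7, 8], where earlier models supply labels instead of selecting data.

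Several of our techniques are borrowed. The change of measure follows Lai and Robbins [9], and bounds for almost every parameter go back to Rissanen [10]. Our constant has the form of a capacity per unit cost [11], and we attain it with a change detector in the spirit of [12]. Theorem 2(ii) uses an almost supermartingale [13].

## 2 Example: Two Sources of Opposite Polarity

Let $s:\mathbb R^p\to\{-1,1\}$ be an unknown Borel function, and take

$$y(t)=f_{z(t)}(u(t)),\qquad f_1=s,\quad f_2=-s.\tag{2}$$

There is no noise, and the sources are at distance 2 for every input. We assume throughout that $0<\varepsilon<1$ and that the following holds.

**B1** The $u(t)$ are i.i.d. with law $\mu$. The $z(t)$ are i.i.d., independent of the inputs, with $\Pr(z(t)=i)=\pi_i\in(0,1)$ and $\pi_1\ne\pi_2$.

If $\pi_1=\pi_2$, the law of the data does not depend on $s$, so nothing can be learned.

**Serial Scheme with Two Models**

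For $t=1,2,\ldots$:

1. The training rule supplies a predictor $h_t:\mathbb R^p\to\mathbb R$ for model 1.
2. If $|y(t)-h_t(u(t))|\le\varepsilon$, the datum is *accepted* and joins the *pool* of model 1.
3. Otherwise it is *rejected* and goes to model 2.

A *training rule* is any Borel method of computing $h_t$ from $t$, a random seed, and the pool with its arrival times. It may use $\mu$, $\pi_1$ and a family known to contain $s$. Later models do not affect model 1, so our lower bounds also apply when rejected data are shared among several models.

Write $\rho(f,g)=\mu(f\ne g)$, and identify functions at distance zero. For a jointly Borel family $s_\theta(u)$, with a probability measure $\lambda$ on the parameters, we express dimension $D>0$ as follows.

**B2** For some $C_0$, all $\theta'$ and all $\delta>0$, we have $\lambda\{\theta:\rho(s_\theta,s_{\theta'})\le\delta\}\le(C_0\delta)^D$.

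We use two examples.

* **Relays.** Here $\mu$ and $\lambda$ are uniform on $[0,1)$, and $s_\theta(u)=1$ exactly when $u<\theta$. B2 holds with $D=1$, $C_0=2$.
* **Perceptrons.** Here $\mu$ is standard Gaussian on $\mathbb R^p$, $p\ge2$, $\lambda$ is uniform on the unit sphere, and $s_\theta(u)=1$ exactly when $\theta\cdot u\ge0$. The distance $\rho$ is the angle divided by $\pi$, and a cap of angular radius $\alpha$ has measure at most $\alpha^{p-1}$. So B2 holds with $D=p-1$, $C_0=4$.

## 3 Limits to Convergence

The theorems are stated and interpreted in this section and the next two. Their proofs are in the Appendix.

**3.1. Arbitrary Training.** As in [1], let $N_{kl}(t)$ count the data of source $k$ allocated to model $l$ up to time $t$. Let $\{i,j\}=\{1,2\}$. Specialization of model 1 to source $i$ is the event

$$S_i=\left\{\frac{N_{j1}(t)}{N_{i1}(t)}\to0\ \text{ and }\ \frac{N_{i2}(t)}{N_{j2}(t)}\to0\right\}.$$

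Put $S=S_1\cup S_2$. The conclusion of Theorems 1 and 2 of [1] is $\Pr(S)=1$. We call the data counted by $N_{j1}$ *foreign*, and those counted by $N_{i2}$ *missed*. Define

$$\kappa_i=\frac{\pi_i}{\pi_j}-1-\ln\frac{\pi_i}{\pi_j}>0.$$

**Theorem 1** *For system (2) under B1, every training rule satisfies the following, for $i=1,2$.*

*(i) There are at most countably many $s$ with $\Pr_s(S_i\text{ and }N_{j1}(\infty)<\infty)>0$.*

*(ii) If B2 holds, then for $\lambda$-almost every $\theta$, almost surely on $S_i$,*

$$\liminf_{t\to\infty}\frac{N_{j1}(t)}{\ln\big(t/(1+N_{i2}(t))\big)}\ \ge\ \frac D{\kappa_i}.\tag{3}$$

A model can avoid foreign data by predicting 0 wherever it is unsure, but then it learns nothing about those inputs. Theorem 1 says that each foreign datum yields, asymptotically, at most $\kappa_i$ nats of information. For instance, with $\pi_1=0.6$, a model which misses $t^{o(1)}$ data of source 1 eventually holds more than $10D\ln t$ foreign data.

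**3.2. Models of Finite Capacity.** Let $b_t(u)$ be the element of $\{-1,1\}$ within $\varepsilon$ of $h_t(u)$, or 0 if there is none. A datum is accepted exactly when $y(t)=b_t(u(t))$. Let $m$ be a nondecreasing integer sequence with $m(0)=0$. We introduce two conditions on the rule.

**C1** All $b_t$ belong to one class $\mathcal B$, with a jointly Borel finite-dimensional parametrization, for which the sets $\{(u,y)\in\mathbb R^p\times\{-1,1\}:b(u)=y\}$ have VC dimension at most $v$, where $1\le v<\infty$.

**C2** Almost surely, for every $t$, the predictor $h_{t+1}$ errs by more than $\varepsilon$ on at most $m(t)$ data of the pool at time $t$.

The case $m=0$ arises naturally, since a model already fits each datum it accepts. By induction, minimizing the largest training error over a fixed class gives $m=0$. So does minimizing the number of errors larger than $\varepsilon$.

**Theorem 2** *For system (2), suppose that B1, C1 and C2 hold.*

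*(i) If $m$ is bounded, then $\Pr_s(S)=0$ for all but countably many $s$.*

*(ii) If $\sum_t m(t)/t^2<\infty$, $0<\rho(s,s')<1$ and $\Pr_{s'}(S)>0$, then $\Pr_s(S)<1$.*

In (i), specialization needs infinitely many foreign data, and a model of finite capacity cannot fit them on a set of vanishing measure. In (ii), the model may begin by imitating the wrong system. It then collects data which confirm the mistake faster than it is allowed to disregard them.

## 4 Consequences for PAC Learnability

Take any fixed feedforward network whose units, including the output unit, are tanh units with unrestricted weights and biases. Start from any weights. Suppose that retraining returns a network whose sum of squared errors on the pool exceeds the infimum by less than 1.

**Corollary 1** *For system (2) under B1, this rule has $\Pr_s(S)=0$ for all but countably many $s$.*

Indeed, C1 holds by [14]. Suppose inductively that $h_t$ has the correct sign on its pool. It also has the correct sign on a newly accepted datum. Scaling up the weights and bias of the output unit shows that the infimum of the squared error is zero. Hence $h_{t+1}$ has total squared error below 1. It therefore has the correct sign on the pool, and misfits at most $\varepsilon^{-2}$ data. Theorem 2(i) now applies.

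Consider, for example, relays modeled by a 1-4-1 network of this kind. Given labeled data of source 1, the same rule fits all but $\varepsilon^{-2}$ of them. By uniform convergence it learns to accept source 1, and hence to reject source 2. Both tasks of [1, Section 4] are thus PAC learnable in the usual sense, yet the serial scheme fails almost surely for all but countably many $\theta$.

This does not contradict Theorems 1 and 2 of [1]; their hypotheses fail here. The learnability condition written in [1] concerns the self-selected pool, and does not follow from learnability on independent labeled samples.

For perceptron models, the failure can also be bounded away from zero, uniformly in the dimension.

**Theorem 3** *Assume B1 for the perceptron family. Let every $h_t$ be a perceptron of this family which minimizes the squared error on the pool, with ties broken by any training rule. There are $c,C>0$, depending only on $\pi_1$, such that for all $p\ge2$, $\delta\in(0,1)$ and $i=1,2$,*

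$$\int\Pr_\theta\left(\liminf_{t\to\infty}\frac{N_{j1}(t)+N_{i2}(t)}t<\delta\right)\lambda(d\theta)\le(C\delta)^{cp}.$$

Thus a fixed fraction of the data is misallocated forever, except with probability exponentially small in $p$.

## 5 Matching Constructions

Two rules show that the constant in Theorem 1 and both conditions on $m$ in Theorem 2 are best possible.

**A.** The first rule is for relays. Put $r=\pi_1/\pi_2$ and $I=\pi_2\kappa_1$. For $k\ge k_0\ge3$, let

$$B_k=\lceil\exp(I(k^4-2k^3))\rceil,\qquad n_k=(k^4+1)B_k.$$

**Scanning Rule**

Start with $J_{k_0}=[0,1)$. In stage $k=k_0,k_0+1,\ldots$:

1. Divide $J_k$ into $n_k$ half-open cells of equal length $l_k$, numbered from the left.
2. Scan the cells $x=1,2,\ldots$ in turn, each for $1/l_k$ time steps. Predict $1$ to the left of $J_k$, $-1$ to its right, $1$ on cell $x$, and $0$ elsewhere.
3. If $c_x$ data are accepted in cell $x$ during its scan, give it the score $\xi_x=\pi_1-\pi_2-c_x\ln r$.
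4. Stop at the first $x>k^4$ for which the last $k^4$ scores sum to at least $I(k^4-k^3)$, or at $x=n_k$. Let $J_{k+1}$ be the union of cells $x-k^4,\ldots,x$.

Since $|J_{k+1}|=|J_k|/B_k$, each $1/l_k$ is a deterministic integer.

**Theorem 4** *Assume B1 for the relay family, and let $\delta>0$.*

*(i) For large $k_0$, the scanning rule satisfies C1 and, for every $\theta$, with probability at least $1-\delta$,*

$$N_{21}(t)\le(1+o(1))\frac{\ln t}{\kappa_1},\qquad N_{12}(t)\le t^{o(1)}.$$

*(ii) For every unbounded $m$, some rule satisfying C1 and C2 has $\Pr_\theta(S_1)\ge1-\delta$ for every $\theta$.*

Part (i) gives equality in (3) for $D=1$. Part (ii) shows that boundedness cannot be relaxed in Theorem 2(i).

**B.** The second rule is for any class $\mathcal H$ of Borel sign functions of finite VC dimension, with $\mu$ nonatomic. Choose a $\rho$-dense sequence $g_1,g_2,\ldots$ in $\mathcal H$, and a Borel map $\phi:\mathbb R^p\to(0,1]$ which sends $\mu$ to the uniform law. Put

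$$X_t(g)=\mathbf 1\{\text{datum }t\text{ is accepted}\}\,y(t)g(u(t))-\tfrac12\int gb_t\,d\mu.$$

Let $\hat g_t$ be the first maximizer of $(\pi_1-\pi_2)\sum_{\tau\le t}X_\tau(g)$ among $g_1,\ldots,g_t$.

**Sweeping Rule**

1. Start with $g=g'=g_1$ and $\alpha=0$.
2. At each time, predict $g'(u)$ if $\phi(u)\le\alpha$, and $g(u)$ otherwise.
3. After time $t$, make $m(t)-m(t-1)$ *moves*. In a move, raise $\alpha$ to the next larger value of $\phi$ in the pool. If there is none, *renew*: replace $(g,g',\alpha)$ by $(g',\hat g_t,0)$.

**Theorem 5** *Assume B1 for system (2), with $\mu$ nonatomic. Let $\mathcal H$ have finite VC dimension and contain $s,s'$ with $0<\rho(s,s')<1$. A rule satisfying C1 and C2 which specializes almost surely for every member of $\mathcal H$ exists if and only if*

$$\sum_{t\ge1}\frac{m(t)}{t^2}=\infty.$$

*In that case the sweeping rule is such a rule.*

For example, an allowance of order $t/\ln t$ misfitted data is enough, and one of order $t/\ln^2t$ is not.

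## 6 Conclusions and Future Research

For the systems (2), foreign data are the price of specialization, and the price is known exactly for relays. At finite capacity, a model must also be allowed to disregard some of its data. Outside a countable set of systems, an unbounded allowance is needed for any chance of success. Almost sure success on a nontrivial family needs an allowance with $\sum m(t)/t^2=\infty$.

We have proved the constant in (3) sharp only for $D=1$; whether it is attained for perceptrons in higher dimension remains open. Our models are functions of the current input. Lagged regressors reveal parts of the rejected data, and their effect deserves a separate study. Finally, Theorem 1 covers least squares networks with a linear output unit, but Corollary 1 does not.

## Appendix: Proofs

**A.1. Preliminaries.** Fix $i$, and write $f=f_i$, $r=\pi_i/\pi_j$, $\Delta=\pi_i-\pi_j$ and $\beta=\min(\pi_1,\pi_2)$. The letter $C$ denotes constants depending only on $\pi_1$. Let $\mathcal F_t$ be generated by the seed and all data up to time $t$. Probability spaces are completed, so that suprema over $\mathcal B$ are measurable. The martingale facts used below are in [15]. Put

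$$w_t=\mu(b_t=-f),\quad q_t=\mu(b_t\ne f),\quad W_t=\sum_{\tau\le t}w_\tau,\quad Q_t=1+\sum_{\tau\le t}q_\tau.$$

Given $\mathcal F_{t-1}$, datum $t$ is foreign with probability $\pi_jw_t$ and missed with probability $\pi_iq_t$. Lévy's extension of the Borel–Cantelli lemma gives, almost surely,

$$N_{j1}(t)=(\pi_j+o(1))W_t+O(1),\qquad N_{i2}(t)=(\pi_i+o(1))Q_t+O(1).\tag{4}$$

By the law of large numbers, $S_i$ is almost surely the event $N_{j1}+N_{i2}=o(t)$. Since $w_t\le q_t$, this is the event $Q_t=o(t)$.

Now fix the sequence $(b_t)$ and compare two candidates $f,f'$. If $f(u)\ne f'(u)$, then either $b_\tau(u)\ne f(u)$ or $b_\tau(u)=-f'(u)$. Integrating and averaging over $\tau\le t$ gives

$$\rho(f,f')\le\frac{Q_t(f)+W_{t'}(f')}t\qquad(t\le t').\tag{5}$$

Let $O_t=u(t)$ on acceptance and $O_t=\varnothing$ on rejection. The *record* consists of the seed and the $O_t$. It determines all $b_t$, because an accepted output equals $b_t(u(t))$. Put $a_t=\mu(b_t\ne0)$. Given the past, $O_t$ has $\mu$-density $\pi_i$ on $\{b_t=f\}$ and $\pi_j$ on $\{b_t=-f\}$. It equals $\varnothing$ with probability $1-\pi_ia_t+\Delta w_t\ge\beta$.

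Define a reference law $P^*$ on records by keeping the law of the seed and giving $O_t$ density $\pi_i$ on all of $\{b_t\ne0\}$. This law does not depend on $s$. The likelihood ratio $L_t$ of $\Pr_s$ to $P^*$ up to time $t$ satisfies

$$\ln L_t=-N_{j1}(t)\ln r+\sum_{\tau\le t,\ O_\tau=\varnothing}\ln\left(1+\frac{\Delta w_\tau}{1-\pi_ia_\tau}\right)\le|\ln r|N_{j1}(t)+\frac{W_t}{\pi_j}.\tag{6}$$

**A.2. Proof of Theorem 1.** (i) By (4), the event in question is almost surely

$$E_s=\{Q_t(f)=o(t),\ W_\infty(f)<\infty\},$$

which is a set of records. By (5), these sets are disjoint for distinct $s$. By (4) and (6), $L_t$ is bounded $\Pr_s$-almost surely on $E_s$. The part of $\Pr_s$ singular to $P^*$ is carried by $\{\limsup L_t=\infty\}$. Hence $\Pr_s(E_s)>0$ implies $P^*(E_s)>0$, which can hold for only countably many disjoint sets.

(ii) Fix $0<\eta<\min(1/2,D)$. Since $L^1(\mu)$ is separable, countably many balls $\{f:\rho(f,g)\le\eta^2\}$, centered at sign functions, cover all sign functions. Fix one center $g$, and consider only those $\theta$ whose source $f$ lies in its ball.

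Call step $t$ *quiet* if $\mu(b_t=-g)\le\eta$. Define a law $P^g$ on records as follows. At quiet steps use the transition of $P^*$. At other steps use the transition of the system whose source $i$ is $g$. This law does not depend on $\theta$. Let $\Lambda_t=\sum_{\tau\le t}\ell_\tau$ be the log-likelihood ratio of $\Pr_\theta$ to $P^g$. We claim that

$$E_\theta(\ell_t\mid\mathcal F_{t-1})\le(\pi_j\kappa_i+C\eta)w_t,\qquad E_\theta(\ell_t^2\mid\mathcal F_{t-1})\le Cw_t.\tag{7}$$

At a quiet step, $w_t\le2\eta$. With $d=1-\pi_ia_t\ge\beta$, the conditional mean is

$$-\pi_jw_t\ln r+(d+\Delta w_t)\ln\left(1+\frac{\Delta w_t}d\right)\le(\Delta-\pi_j\ln r)w_t+\frac{w_t^2}\beta,$$

and $\Delta-\pi_j\ln r=\pi_j\kappa_i$. The second moment is at most $w_t\ln^2r+(w_t/\beta)^2$.

At any other step, $w_t\ge\eta-\eta^2\ge\eta/2$. On acceptance, $\ell_t=0$ unless $f(u(t))\ne g(u(t))$. This exception has probability at most $\eta^2$, and then $|\ell_t|=|\ln r|$. The two rejection probabilities are at least $\beta$ and differ by at most $\eta^2$, so on rejection $|\ell_t|\le\eta^2/\beta$. Both moments are thus at most $C\eta^2\le2C\eta w_t$. This proves (7).

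A square-integrable martingale $M$ satisfies $M_t=o(\langle M\rangle_t)+O(1)$ almost surely. Hence (7) gives

$$\Lambda_t\le(\pi_j\kappa_i+C\eta+o(1))W_t+O(1).\tag{8}$$

For an integer $k\ge1$, let $T_k(\theta)$ be the first $t$ at which

$$Q_t\le te^{-k},\qquad W_t\le k^2,\qquad \Lambda_t\le(D-\eta)k.$$

Changing measure on each event $\{T_k=t\}$ gives

$$\Pr_\theta(T_k(\theta)<\infty)\le e^{(D-\eta)k}P^g(T_k(\theta)<\infty).$$

Since $Q_t\ge1$, we have $T_k\ge e^k$. For a fixed record, (5) therefore shows that any two parameters with finite $T_k$ are within $\rho$-distance $(1+k^2)e^{-k}$. By B2 and Fubini's theorem, integrating over the parameters considered,

$$\int\Pr_\theta(T_k(\theta)<\infty)\,\lambda(d\theta)\le\big(C_0(1+k^2)\big)^De^{-\eta k}.$$

This is summable. So for almost every such $\theta$, almost surely, $T_k=\infty$ for all large $k$.

On $S_i$, the integer $k(t)=\lfloor\ln(t/Q_t)\rfloor$ tends to infinity. For all large $t$ we must then have $W_t>k(t)^2$ or $\Lambda_t>(D-\eta)k(t)$. With (8), this yields

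$$\liminf_t\frac{W_t}{k(t)}\ge\frac{D-\eta}{\pi_j\kappa_i+C\eta}.$$

Apply this to every ball, and let $\eta\to0$ along a sequence. Then (3) follows from (4). ∎

**A.3. Small Sets.** The next lemma is a version of the classical double sampling argument.

**Lemma 1** *Assume C1. Let $0<\delta\le1/2$ and $T\le v/\delta$. The probability that some set $\{b=-f\}$, $b\in\mathcal B$, has measure less than $\delta$ and contains at least $n$ of $u(1),\ldots,u(T)$ is at most $(300/\delta)^v(T\delta/v)^n$.*

*Proof.* We may assume $n\le T$. The sets $\{b=-f\}$ have VC dimension at most $v$. Put $M=\lceil v/\delta\rceil$, and let $P_n$ be the probability that one of them, of measure less than $\delta$, contains $u(1),\ldots,u(n)$.

Given such points and such a set, the next $M-n$ inputs avoid the set with probability at least $(1-\delta)^M\ge e^{-4v}$. By symmetry, each $n$-element subset of $\{1,\ldots,M\}$ is cut out by the class with probability at least $P_ne^{-4v}$. By Sauer's lemma, at most $(eM/v)^v\le(2e/\delta)^v$ subsets are cut out. Hence $\binom MnP_n\le(300/\delta)^v$. The required probability is at most $\binom TnP_n$, and $\binom Tn/\binom Mn\le(T/M)^n$. ∎

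**A.4. Proof of Theorem 2.** (i) Let $m\le m_0$. If $N_{j1}(T)>v+m_0$, then by C2 every set $\{b_t=-f\}$ with $t>T$ contains at least $v+1$ of $u(1),\ldots,u(T)$. On $S_i$, the measures $w_t$ of these sets have lower limit zero. Lemma 1, with $n=v+1$ and $\delta\to0$, shows that these two events have null intersection for each $T$. Thus $N_{j1}(\infty)\le v+m_0$ almost surely on $S_i$, and Theorem 1(i) applies.

(ii) Choose $i$ with $\Pr_{s'}(S_i)>0$, and let $f'$ be source $i$ of the system $s'$. Let $R_t$ count the rejected data up to time $t$ which lie on the graph of $f'$. The sets

$$G_b=\{(u,f'(u)):b(u)\ne f'(u)\},\qquad b\in\mathcal B,$$

have VC dimension at most $v$. Let $\nu,\nu'$ be the laws of one datum under $s,s'$. They are equivalent, and $\nu'\ge\beta\nu$. For $t\ge T$, define

$$Z'=\sup_b\big|T\nu'(G_b)-\#\{\tau\le T:(u(\tau),y(\tau))\in G_b\}\big|,$$

$$Z_t=\sup_b\big|(t-T)\nu(G_b)-\#\{T<\tau\le t:(u(\tau),y(\tau))\in G_b\}\big|.$$

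The uniform deviation bound for VC classes [16] gives $E_{s'}Z'\le c\sqrt{vT}$ and $E_s(Z_t\mid\mathcal F_T)\le c\sqrt{vt}$, with $c$ absolute.

Under $\Pr_{s'}$ we have $R_T=N_{i2}(T)$, which is $o(T)$ on $S_i$. So for each $\gamma>0$ and all large $T$, the event $A=\{R_T+Z'\le\gamma T\}\in\mathcal F_T$ has positive probability under $s'$. By equivalence, it has positive probability under $s$. From now on we work under $s$.

Given $\mathcal F_t$, the count $R$ increases at the next step with probability $p_t=\nu(G_{b_{t+1}})$. Each past datum in $G_{b_{t+1}}$ was either rejected, or is in the pool and misfitted. There are at most $R_t+m(t)$ of them. Setting $d_t=\beta T+t-T\ge\beta t$, we obtain

$$d_tp_t\le R_t+m(t)+Z'+Z_t.$$

Hence $Y_t=(R_t+Z')/d_t$ satisfies

$$E_s(Y_{t+1}\mid\mathcal F_t)=\frac{d_tY_t+p_t}{d_t+1}\le Y_t+\frac{m(t)+Z_t}{\beta^2t^2}.$$

Summing and using Fatou's lemma,

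$$E_s(\liminf_tY_t\mid A)\le\frac\gamma\beta+\frac1{\beta^2}\sum_{t\ge T}\frac{m(t)+c\sqrt{vt}}{t^2}.\tag{9}$$

On $S$, all but $o(t)$ data of one source are rejected. Hence on $S$,

$$\liminf_tY_t\ge\beta\min\{\rho(s,s'),1-\rho(s,s')\}>0.$$

For small $\gamma$ and large $T$, the right side of (9) is below this constant. Then $\Pr_s(S\mid A)<1$. ∎

**A.5. Proof of Theorem 3.** Here $v=p$ and $w_t=q_t$. Every accepted datum is fitted exactly, so by induction $m=0$. We may assume $\delta\le1/4$. Put

$$T=\lceil p/\sqrt\delta\rceil\le2p/\sqrt\delta\le p/\delta,\qquad x=\frac{\pi_jp}{16}\ln\frac1\delta.$$

By (4), the event of the theorem implies, almost surely, that $w_t<\delta$ for some $t>T$. We split it into three cases.

1. Suppose $N_{j1}(T)\ge4p$. The set $\{b_t=-f\}$ contains the inputs of all these data. Lemma 1 bounds the probability by $(300/\delta)^p(2\sqrt\delta)^{4p}=(4800\delta)^p$.

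2. Suppose $N_{j1}(T)<4p$ and $W_T>x$. The process $2^{-N_{j1}(t)}\exp(\pi_jW_t/2)$ is a supermartingale starting at 1. So the probability is at most $16^p\exp(-\pi_jx/2)\le(16\delta^{\beta^2/32})^p$.

3. Suppose $N_{j1}(T)<4p$ and $W_T\le x$. By (6), $L_T\le C^p\delta^{-p/16}$. For a fixed record, (5) shows that all parameters with $W_T\le x$ are within distance
$$\frac{1+2x}T\le\left(\frac12+\frac18\ln\frac1\delta\right)\sqrt\delta\le\delta^{1/4}$$
of each other. Their $\lambda$-measure is at most $(4\delta^{1/4})^{p-1}\le4^p\delta^{p/8}$. Changing measure to $P^*$ and using Fubini's theorem bounds the averaged probability by $(C\delta^{1/16})^p$.

Adding the three bounds proves the theorem with $c=\beta^2/32$. ∎

**A.6. Proof of Theorem 4.** Take $i=1$. The predictors are step functions with at most five pieces, so C1 holds.

(i) Suppose that stage $k$ begins with $\theta$ in cell $x_0$ of $J_k$. Imagine that all cells are scanned, so that the scores are independent.

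For $x<x_0$, the count $c_x$ is binomial with parameters $1/l_k$ and $\pi_1l_k$. Thus $E\exp(\xi_x)=e^\Delta(1-\Delta l_k)^{1/l_k}\le1$. By Markov's inequality, the probability of stopping before $x_0$ is at most

$$n_k\exp(-I(k^4-k^3))\le2(k^4+1)\exp(-Ik^3).$$

For $x>x_0$, the parameters are $1/l_k$ and $\pi_2l_k$. Thus $\xi_x$ has mean $I$ and variance at most $\ln^2r$. By Chebyshev's inequality for cells $x_0+1,\ldots,x_0+k^4$, the probability of going beyond cell $x_0+k^4$ is at most $\ln^2r/(Ik)^2$.

Both bounds are summable. For large $k_0$, with probability at least $1-\delta$, every stage therefore stops at a cell between $x_0$ and $x_0+k^4$. On this event $\theta$ stays in every $J_k$. Stage $k$ adds at most $k^4+1$ to $W$, since each cell from $x_0$ onward adds at most 1. It adds at most $(n_k/l_k)|J_k|=n_k^2$ to $Q$.

If $t$ lies in stage $k>k_0$, then $t\ge1/l_{k-1}\ge B_{k_0}\cdots B_{k-1}$. Consequently

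$$\ln t\ge(1-o(1))\frac{Ik^5}5,\qquad W_t\le(1+o(1))\frac{k^5}5,\qquad\ln Q_t=O(k^4).$$

Now (4) and $I=\pi_2\kappa_1$ give the claim.

(ii) Insert a pause before stage $k$, predicting 0 on $J_k$ and as before outside it. End the pause when $m(t)\ge\sum_{k'=k_0}^kn_{k'}/l_{k'}$. The intervals are nested, so data accepted outside the current interval remain fitted forever. Other data are accepted only during scanning steps, and the number of these never exceeds $m(t)$. Hence C2 holds.

The probability estimates of (i) are unchanged. On the event considered there, $q_t\le|J_k|\to0$, so $S_1$ occurs. ∎

**A.7. Proof of Theorem 5.** Necessity is Theorem 2(ii). For sufficiency, use the sweeping rule and take $i=1$. Its acceptance sets are fixed Boolean combinations of sets from VC classes, so C1 holds.

The values $\phi(u(t))$ are almost surely distinct. Raising $\alpha$ therefore changes the prediction on at most one datum of the pool, and a renewal changes it on none. Each datum is fitted on arrival, and $m(t)$ moves have been made by time $t$. So C2 holds.

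Given the past and $u(t)=u$, the acceptance probability is $(1+\Delta b_t(u)s(u))/2$. Hence

$$E_s(X_t(g)\mid\mathcal F_{t-1})=\frac\Delta2\int gs\,d\mu=\frac\Delta2\big(1-2\rho(g,s)\big).$$

By Azuma's inequality and a union bound, the averages $t^{-1}\sum_{\tau\le t}X_\tau(g)$ approach these means almost surely, uniformly over $g_1,\ldots,g_t$. Since the sequence is dense, $\rho(\hat g_t,s)\to0$.

It remains to show that renewals never cease. By the Dvoretzky–Kiefer–Wolfowitz inequality, almost surely for all large $t$, every interval of length $l$ contains at most $tl+t^{2/3}$ of $\phi(u(1)),\ldots,\phi(u(t))$.

Suppose there is a last renewal, and let $\alpha_k$ be the value of $\alpha$ after time $2^k$. For large $k$, the moves at times in $(2^k,2^{k+1}]$ visit $m(2^{k+1})-m(2^k)$ distinct sample values in $(\alpha_k,\alpha_{k+1}]$. Therefore

$$\alpha_{k+1}-\alpha_k\ge\frac{m(2^{k+1})-m(2^k)}{2^{k+1}}-2^{-(k+1)/3}.$$

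Since $\alpha_k\le1$, summation by parts gives $\sum_k2^{-k}m(2^k)<\infty$. As $m$ is nondecreasing, this contradicts $\sum_tm(t)/t^2=\infty$.

Renewals thus occur at arbitrarily late times, and both $g$ and $g'$ converge to $s$. Then $q_t\le\rho(g,s)+\rho(g',s)\to0$, so $S_1$ occurs almost surely. ∎
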